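# Frequency ℓ-Diversity Within a Constant Factor of Minimum Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher who enforces ℓ-diversity groups records into blocks and wants to distort the data as little as possible. We study the frequency form of the criterion: there is one sensitive attribute, ℓ is an integer, and no sensitive value may fill more than a $1/\ell$ fraction of a block. Distortion is the total distance from the records to the centers of their blocks.

We give a randomized polynomial-time algorithm that always satisfies the criterion exactly and whose expected distortion is within an absolute constant of the optimum. The constant is very large, but it does not depend on ℓ, the number of sensitive values, the metric, or a limit $k$ on the number of blocks. Earlier constant-factor algorithms for general inputs either violate the criterion or take time exponential in $k$. As a consequence, the minimum number of suppressed entries can be approximated within $O(\ell)$ for any number of attributes.

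## 1. Introduction

Machanavajjhala, Kifer, Gehrke and Venkitasubramaniam [16] showed that hiding a record in a large group protects it only if the group's sensitive values are diverse. They produced diverse tables by searching a generalization lattice, and named utility as the less understood half of the subject. A basic question is whether an efficient algorithm can enforce diversity while losing nearly as little information as the best possible table.

We consider the form of the criterion used in most algorithmic work [14, 20]. A block of $b$ records is **ℓ-diverse** if no sensitive value occurs in it more than $b/\ell$ times. This is recursive $(c,2)$-diversity from [16] with $c=1/(\ell-1)$ and a non-strict inequality. It implies entropy ℓ-diversity. The quasi-identifier values lie in a metric space. The **distortion** of a partition is the sum, over all records, of the distance to the center chosen for the record's block.

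**An Example.** Figure 1 lists four patients from two towns at distance 1. The table is already 2-anonymous. For 3-diversity all four records must share a block, and the distortion is 2.

| | Town | Condition |
|---|---|---|
| 1 | North | Asthma |
| 2 | North | Diabetes |
| 3 | South | Migraine |
| 4 | South | Ulcer |

*Figure 1. A table with two locations*

### 1.1. Obstacles to Low Distortion

**Fractional Records:** Enlarge the example so that each town has $\ell-1$ patients and all conditions differ. The minimum distortion is $\ell-1$. If records could be split, each could send a $1/\ell$ fraction of itself to the other town. Both towns would then be diverse, at a total cost below 2.

**Observation 1.** *Allowing fractional assignments can lower the optimum by a factor of $\ell/2$.*

**Hidden Capacities:** A value that occurs $t$ times forces the publisher to assemble $t$ disjoint groups of at least ℓ records. Proposition 5.3 uses this to encode $k$-median with uniform capacities. That problem has a long history of algorithms that either lose a factor $O(\log k)$ or violate a constraint [1, 7, 15].

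**Observation 2.** *One repeated sensitive value already gives a capacitated clustering problem. A general table imposes a separate constraint for every value.*

### 1.2. Contributions and Paper Outline

**Theorem 1.1.** *There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following guarantee. The input is a table with one sensitive attribute, a rational metric on its quasi-identifier values, and integers $\ell\ge2$ and $k\ge1$. If the table can be partitioned into at most $k$ ℓ-diverse blocks, the algorithm always returns such a partition. Its expected distortion is at most $C$ times the minimum.*

Section 2 reduces the problem to deciding how many blocks to place at each location. Section 3 studies an idealized case in which every block has exactly ℓ records. Section 4 handles spare records. Where they are scarce, the idealized case applies. Where they are plentiful, they let us create slightly more blocks than a fractional solution does, which protects all sensitive values at once. Section 5 assembles the algorithm. Section 6 covers related work and Section 7 concludes. The longest proof is in Appendix A.

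## 2. Model and Notation

**Basic Notation.** The table has $n$ records. Let $V$ be the set of their quasi-identifier values, with metric $d$ and diameter $\Delta>0$. Centers are chosen from $V$. Allowing centers in a larger metric space lowers the optimum by a factor of at most 2.

Let $n_s(v)$ count the records at $v$ with sensitive value $s$, and put $\mu=\frac1\ell\sum_s n_s$. For $x\in\mathbb R^V$ we write $x(U)=\sum_{v\in U}x(v)$, $x_U$ for the restriction to $U$, and $x^\pm$ for the positive and negative parts. Closed and open balls are $B(v,r)$ and $B^\circ(v,r)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

**Transport.** A unit of flow on an arc $(u,v)$ costs $d(u,v)$. Let $\|x\|$ be the least cost of a flow with net outflow $x$. Let $W(x)$ be the least cost of a flow with net outflow at least $x$. Thus $W(x)$ is the cost of sending the positive entries of $x$ (demand) directly to the negative entries (supply), and it is infinite if $x(V)>0$. The function $W$ is monotone and subadditive, and $W(x)\le\|x\|$.

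A **ground** is a $\frac1{16}$-Lipschitz function $\delta:V\to[0,\infty)$. Add a point $\bot$, joined to each $v$ by an edge of length $\delta(v)$, whose net outflow is unrestricted. The resulting costs are $\|x\|_\delta$ and $W_\delta(x)$. A **test function** is a 1-Lipschitz $\varphi$ with $|\varphi|\le\delta$, and we set $\varphi(\bot)=0$. Flow duality gives

$$\|x\|_\delta=\max_\varphi\langle\varphi,x\rangle,\qquad W_\delta(x)=\max_{\varphi\ge0}\langle\varphi,x\rangle .$$

The same formulas hold without a ground, with $\varphi$ ranging over 1-Lipschitz functions. Integer vectors have integer optimal flows. In particular, with or without a ground:

$$\text{if $x$ is integer and $W(x)<\infty$, then some integer $x'\le0$ has }\|x-x'\|=W(x).\tag{1}$$

For $w\ge0$ and $a>0$, let $R_{w,a}(v)$ be the least $r$ with $w(B(v,r))\ge a$, or $\Delta$ if there is none. This function is 1-Lipschitz, and the open ball of that radius has mass less than $a$.

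**Rounding.** A random integer vector $Y$ **rounds $y$ on** a family $\mathcal L$ if $\mathbb EY=y$ and $Y(U)\in\{\lfloor y(U)\rfloor,\lceil y(U)\rceil\}$ for all singletons and all $U\in\mathcal L$. If $\mathcal L$ is a union of two laminar families, its incidence matrix is totally unimodular [18]. Such a distribution can then be listed in polynomial time by Carathéodory decomposition [13].

**From Centers to Blocks.** It suffices to choose the number $Y(v)$ of blocks centered at each $v$.

**Lemma 2.1.** *Let $Y\ge0$ be integer and suppose $\Gamma=\ell\,W(Y-\mu)+2\sum_sW(n_s-Y)$ is finite. In polynomial time one can find a partition of distortion at most $\Gamma$ in which each block has at least ℓ records, all with different sensitive values.*

*Proof.* Open $Y(v)$ bins at $v$. For each $s$, use an integer optimal flow to place the records of value $s$ in different bins. This costs $A=\sum_sW(n_s-Y)$.

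If $b(v)$ records now lie at $v$, then $W(\ell Y-b)\le\ell W(Y-\mu)+A$. At this cost we can pair each missing record of a bin smaller than ℓ with a surplus unit of a bin larger than ℓ. Carry out the transfers one at a time. The giving bin is always larger than the receiving bin, so it holds a value that the receiving bin lacks. ∎

**The Relaxation.** For a budget $\Lambda>0$, let $P_\Lambda$ be the following polytope. It has variables $y(v)\ge0$ and $x_{iv}\ge0$, where $i$ is a record located at $v_i$.

$$\sum_vx_{iv}=1,\qquad \sum_{i\text{ of value }s}x_{iv}\le y(v),\qquad \ell y(v)\le\sum_ix_{iv}\le2\ell y(v),$$

$$y(V)\le\lfloor n/\ell\rfloor,\qquad \sum_{i,v}d(v_i,v)x_{iv}\le\ell\Lambda .$$

An ℓ-diverse partition of distortion at most $\ell\Lambda$ gives an integer point of $P_\Lambda$: a block of size $b$ contributes $\lfloor b/\ell\rfloor$ to $y$ at its center.

The **slack** of a point of $P_\Lambda$ is $\sigma(v)=\frac1\ell\sum_ix_{iv}-y(v)\ge0$. It is linear in the point, and

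$$\|\mu-y-\sigma\|\le\Lambda.\tag{2}$$

A **cut** for a given point is a linear inequality that holds at every integer point of $P_\Lambda$ and fails at the given point by at least $\Lambda$.

## 3. Tables Without Slack

If every block has exactly ℓ records, then $\sigma=0$, and we need an integer vector close to $\mu$ in transport distance. The starting point is that a thinly spread vector cannot cancel much of an integer vector.

### 3.1. Integer Vectors and Light Vectors

The **tent** of radius $r$ at $u$ is $\mathsf t_{u,r}(v)=(r-d(u,v))^+$.

**Definition 3.1** (Light vector). *A vector $\lambda$ is $\gamma$-light for the ground $\delta$ if $|\langle\psi,\lambda\rangle|\le\gamma r$ whenever $\psi$ is 1-Lipschitz, $0\le\psi\le\mathsf t_{u,r}$, and $r\le48\delta(u)$.*

We will twice use the following *splitting*. Suppose $\psi\ge0$ is $L$-Lipschitz with $L\ge1$, and $\psi\le\max_i f_i$ for nonnegative 1-Lipschitz functions $f_i$. Put $m_0=0$ and $m_i=\max_{j\le i}f_j$. The functions

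$$\psi_i=\min(\psi,m_i)-\min(\psi,m_{i-1})$$

sum to $\psi$, are $2L$-Lipschitz, and satisfy $0\le\psi_i\le\min(\psi,f_i)$.

**Lemma 3.1** (Separation). *If $D$ is integer and $\lambda$ is $\gamma$-light for $\delta$, then*

$$\|D+\lambda\|_\delta\ge(1-144\gamma)\|D\|_\delta+\tfrac12\|\lambda\|_\delta,\tag{3}$$

$$W_\delta(D+\lambda)\ge(1-144\gamma)\,W_\delta(D).\tag{4}$$

*Proof.* Let $g$ be an integer optimal flow for $\|D\|_\delta$, and write $|g|$ for its cost. Call a test function $\xi$ *tight* if $\xi(p)-\xi(q)$ equals the length of $(p,q)$ for every arc of $g$. Tight functions exist by duality, and they satisfy $\langle\xi,D\rangle=|g|$.

Let $2\theta$ be an optimal test function for $\lambda$. Choose a tight $\xi$ minimizing $\sum_v|\xi(v)-\theta(v)|$, and put $\psi=\xi-\theta$. Then $\psi$ is $\frac32$-Lipschitz and $|\psi|\le\frac32\delta$. We will show that $|\langle\psi^\pm,\lambda\rangle|\le72\gamma|g|$. Testing $D+\lambda$ against $\xi$ then gives (3).

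Fix $u$ with $\psi(u)>0$. Allow a step from $p$ to $q$ in two cases:

- $(p,q)$ is an arc of $g$;
- $\xi(q)-\xi(p)$ equals the length of $(p,q)$. We call such a step a *gap*.

Some point with $\psi\le0$, possibly $\bot$, is reachable from $u$. Otherwise we could lower $\xi$ slightly on the reachable set, contradicting its choice. Take a simple path that stops at the first such point.

A gap raises $\psi$ by at least half its length. An arc lowers $\psi$ by at most $\frac32$ of its length. Consider a prefix of the path with total gap length $G$ and total arc length $L$, and put $\tau=\psi(u)+G$. At the end of this prefix, $\psi\ge\tau/2-3L/2$. The whole path therefore has $L\ge\tau/3$.

Take the shortest prefix with $L\ge\tau/6$, and call its value $\tau(u)$. It ends with an arc, whose tail we call $q$. Every point up to $q$ lies within $\frac76\tau(u)$ of $u$, and

$$\tfrac14\tau(u)\le\psi(q)\le\tfrac32\Big(\delta(u)+\tfrac7{96}\tau(u)\Big).$$

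Hence $\tau(u)\le12\delta(u)$.

Now scan the points with $\psi>0$ by decreasing $\tau$. Select a point if its prefix shares no arc with the prefix of an earlier selected point. The selected values of $\tau$ sum to at most $6|g|$. Each scanned point $u'$ lies within $\frac73\tau(u)$ of a selected $u$ with $\tau(u)\ge\tau(u')\ge\psi(u')$.

So $\psi^+$ lies under the maximum of the tents $\mathsf t_{u,4\tau(u)}$ at selected points. Their radii are at most $48\delta(u)$ and sum to at most $24|g|$. Splitting gives $|\langle\psi^+,\lambda\rangle|\le3\gamma\cdot24|g|$. The argument for $\psi^-$ is symmetric.

For (4), let $g$ and $\varphi\ge0$ be an integer optimal flow and an optimal test function for $W_\delta(D)$. By complementary slackness, every tight $\xi$ with $0\le\xi\le\varphi$ has $\langle\xi,D\rangle=|g|$. Repeat the argument among these $\xi$, with $\theta=0$. Lowering $\xi$ where it is positive respects both bounds. ∎

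### 3.2. The Nearest Integer Vector

By (3), rounding each coordinate to its nearest integer is nearly optimal whenever the remainder is light enough. The next theorem removes that assumption. Its proof, in Appendix A, contracts the places where the remainder is not light.

**Theorem 3.2.** *There is an absolute integer constant $\alpha\ge1$ with the following property. Given a rational vector $x$ and a rational ground $\delta$, one can find in polynomial time an integer $N$ with $\|x-N\|_\delta\le\alpha\min_{Z\in\mathbb Z^V}\|x-Z\|_\delta$.*

This theorem pays to move every fractional remainder. A good ℓ-diverse table may leave many remainders where they are, as spare records in oversized blocks. The next section deals with them.

## 4. Tables With Slack

Fix the absolute constants

$$\varepsilon_0=\frac1{2600\alpha},\qquad\varepsilon=\varepsilon_0^2,\qquad\eta=\varepsilon/2,\qquad M=2/\varepsilon^2 .$$

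Given a point of $P_\Lambda$, we will either find a cut or round the point.

### 4.1. Concentrating the Fractional Part

Let the point have center vector $y$ and slack $\sigma$. Put $R=R_{\sigma,\varepsilon}$ and $\delta=R/1000$. Every vector between $0$ and $\sigma$ is $\varepsilon$-light for $\delta$.

**Lemma 4.1.** *In polynomial time one can find either a cut, or an integer $N$ and a vector $0\le z\le\sigma$ with $\|\mu-z-N\|_\delta\le212\alpha\Lambda$.*

*Proof.* Start with $N=0$. Choose $z\in[0,\sigma]$ minimizing $X=\|e\|_\delta$, where $e=\mu-z-N$. Stop if $X\le212\alpha\Lambda$.

Otherwise apply Theorem 3.2 to $\mu-z$. If the result has error at most $X/2$, make it the new $N$ and repeat. There are polynomially many repetitions. In the remaining case,

$$\|e-Z\|_\delta\ge X/(2\alpha)\quad\text{for every integer }Z,\tag{5}$$

and we derive a cut.

By the minimax theorem there is a test function $\varphi$ with $\langle\varphi,e\rangle=X$, such that $z=\sigma$ where $\varphi>0$ and $z=0$ where $\varphi<0$. Let $\nu(v)$ be the cost of the arcs at $v$ in an optimal flow for $e$. Define the linear function

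$$\kappa(\sigma^*)=\varepsilon_0^{-1}\sum_v\nu(v)\,\sigma^*\big(B^\circ(v,R(v))\big).$$

Since $\nu(V)\le2X$, we have $\kappa(\sigma)\le2\varepsilon_0X$.

Take any integer point of $P_\Lambda$, with center vector $Y^*$ and slack $\sigma^*$. Write

$$e=D+\lambda+g,\qquad D=Y^*-N,\quad\lambda=\sigma^*-z,\quad g=\mu-Y^*-\sigma^*.$$

By (2), $\|g\|\le\Lambda$.

**Removing the places where $\sigma^*$ is large.** Call $u$ *bad* if $\sigma^*(B^\circ(u,R(u)/8))>\varepsilon_0$. Let $a(v)$ be the distance from $v$ to the bad points. For $t$ uniform in $[0,\frac14]$, put $S=\{v:a(v)>tR(v)\}$ and $S'=V\setminus S$. If no point is bad, $S=V$. We need three facts.

- The vector $\lambda_S$ is $\varepsilon_0$-light. If the support of a tent of radius at most $48\delta(u)$ at $u$ contains some $w\in S$, then it lies in $B^\circ(w,R(w)/8)$, and $w$ is not bad.
- A point $v$ can lie in $S'$ only if a bad point is within $R(v)/4$ of it. In that case $\sigma^*(B^\circ(v,R(v)))>\varepsilon_0$.
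- The set $S$ separates $u$ from $v$ only if $|a(v)-tR(v)|\le\frac54d(u,v)$. Hence $\delta(v)\Pr[\text{separated}]\le d(u,v)/100$.

To restrict a flow to $S$ or $S'$, replace each separated arc by a ground arc at the relevant endpoint. The last two facts then show that, for some $t$,

$$E:=\|e_{S'}\|_\delta+\|g_S\|_\delta+\|g_{S'}\|_\delta\le2\kappa(\sigma^*)+4\Lambda .$$

**Bounding $\lambda_S$.** We have $\|e-D_S-\lambda_S\|_\delta\le E$. Inequality (3) and the choice of $\varphi$ give

$$(1-144\varepsilon_0)\|D_S\|_\delta+\tfrac12\|\lambda_S\|_\delta\le X+E\le\|D_S\|_\delta+\langle\varphi,\lambda_S\rangle+2E.\tag{6}$$

In particular $\|D_S\|_\delta\le2(X+E)$.

Next, $D_{S'}-z_{S'}\le e_{S'}-g_{S'}$, so (4) gives $W_\delta(D_{S'})\le2E$. Also $\lambda\ge0$ where $\varphi<0$, and $\lambda=\sigma^*-\sigma$ where $\varphi>0$. Therefore

$$\langle\varphi,\lambda_S\rangle\le\langle\varphi^+,\sigma^*-\sigma\rangle+\langle\varphi^+,D_{S'}+g_{S'}-e_{S'}\rangle\le\langle\varphi^+,\sigma^*-\sigma\rangle+3E .$$

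Substituting in (6) yields

$$\|e-D_S\|_\delta\le\|\lambda_S\|_\delta+E\le576\varepsilon_0X+13E+2\langle\varphi^+,\sigma^*-\sigma\rangle .$$

By (5), every integer point of $P_\Lambda$ thus satisfies

$$\frac X{2\alpha}\le576\varepsilon_0X+52\Lambda+26\kappa(\sigma^*)+2\langle\varphi^+,\sigma^*-\sigma\rangle .$$

At $\sigma^*=\sigma$ the right side is at most $X/(4\alpha)+52\Lambda$. Since $X>212\alpha\Lambda$, this is a cut. ∎

Call a set $H\subseteq V$ of **hubs** *supported by* $w\ge0$ if either $|H|=1$, or $|H|\ge2$ and each $a\in H$ has $w$-mass at least $\varepsilon$ in $B^\circ(a,d(a,H\setminus a)/8)$.

**Lemma 4.2.** *From $N$ and $z$ as in Lemma 4.1, one can compute $y',\sigma'\ge0$ and hubs $H$ supported by $\sigma'$ such that, with $\mu'=y'+\sigma'$,*

$$\|y-y'\|+\|\mu-\mu'\|\lesssim\Lambda,\qquad\lceil y'(v)\rceil\le\mu'(v)\ \text{ for }v\notin H.$$

*Proof.* Put $\pi=\sigma-z$. By (2), $\|y+\pi-N\|_\delta\lesssim\Lambda$. Since $y+\pi\ge0$, also $W_\delta(-N)\lesssim\Lambda$. By (1) we may therefore assume $N\ge0$. Separating the ground arcs of an optimal flow from its other arcs gives

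$$y_1=N-\pi+\zeta\qquad\text{with}\qquad\|y-y_1\|+\langle R,|\zeta|\rangle\lesssim\Lambda .$$

We first make $y_1$ nonnegative. Since $W(-y_1)\le\|y-y_1\|$, its negative entries can be filled from its positive entries at cost $O(\Lambda)$. When an amount $t$ moves from $w$ to $v$, take it out of $\pi(v)$ or $\zeta^-(v)$. This is possible because $N(v)\ge0$. Record the change at $w$ as follows.

- If the amount came from $\pi(v)$ and $d(v,w)\le R(v)$, add it to $\pi(w)$ and move the same amount of $\sigma$ from $v$ to $w$.
- Otherwise subtract it from $\zeta(w)$. The net increase in $\langle R,|\zeta|\rangle$ is at most $2t\,d(v,w)$.

Let $\sigma'$ be the resulting slack. Then $0\le\pi\le\sigma'$ and $\|\sigma-\sigma'\|\lesssim\Lambda$. Slack at $v$ moved by at most $R(v)$. So if $\sigma(V)\ge\varepsilon$, every ball $B(u,3R(u))$ has $\sigma'$-mass at least $\varepsilon$.

Define the *defect* of $v$ as the distance from $y_1(v)$ to the set $\mathbb Z-[0,\sigma'(v)]$. It is at most $|\zeta(v)|$. Scan the points by increasing $R$. While $v$ and some earlier point within $24R(v)$ both have positive defect, shift mass between them in the direction that reduces the defect of $v$, until one of the two defects vanishes.

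No entry crosses an integer, so the result $y'$ is nonnegative. The shifts cost at most $24\langle R,|\zeta|\rangle$. Let $H$ be the set of points whose defect is still positive, or any single point if there are none. Two hubs $a,a'$ are more than $24\max(R(a),R(a'))$ apart, so $H$ is supported by $\sigma'$. (If $\sigma(V)<\varepsilon$, then $R\equiv\Delta$ and $|H|=1$.) ∎

### 4.2. Clusters of Hubs

This subsection applies to any nonempty hub set $H$.

For $r>0$, join two hubs if their distance is at most $8r$. If a connected component $Q$ has at most $M$ hubs, call $\{v:d(v,Q)\le r\}$ a **cluster** of radius $r$. Let $\mathcal U_r$ be the set of clusters of radius $r$. The clusters of all radii form a laminar family. Define the subadditive function

$$K(x)=\int_0^\infty\sum_{U\in\mathcal U_r}x(U)^+\,dr .$$

The maximal components with at most $M$ hubs are the **atoms**. They partition $H$. For an atom $Q$ put $r_Q=d(Q,H\setminus Q)/8$, which is infinite if $Q=H$. The atom is a component at radii just below $r_Q$. At radius $r_Q$ it lies in a component with more than $M$ hubs.

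The **cell** of $Q$ is $\{v:d(v,Q)\le2r_Q\}$. It has diameter $O(r_Q)$. The cells of distinct atoms $Q,Q'$ are at distance at least $4\max(r_Q,r_{Q'})$. Every point outside these cells is a cell by itself.

Choose a representative for each cell, taking a hub when there is one. Let $\bar x$ be obtained from $x$ by moving each cell's total to its representative. We write $\bar x(Q)$ for the total in the cell of $Q$.

**Lemma 4.3.**

1. *$K(x)\le2W(x)$.*
2. *If $x\le0$ outside the union of the clusters, then $W(\bar x)\lesssim W(x)$.*
3. *If $x\le0$ outside $H$, then $W(x)\lesssim K(x)+W(\bar x)$ and $\sum_Qr_Q\,\bar x(Q)^+\le K(x)$.*

*Proof.* For part 1, $x(U)$ is at most the flow leaving $U$. An arc $(u,w)$ leaves a cluster of radius $r$ only if $d(u,H)\le r<d(w,H)$ or $d(u,w)>6r$. These radii have measure at most $2d(u,w)$.

For part 2, consider an arc from a demand to a supply in another cell. Its length is at least $r_Q$ for each atom $Q$ whose cell contains one of its endpoints. Moving the endpoints to representatives therefore stretches it by $O(1)$.

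For part 3, increase $r$ from zero. At each moment, match as much demand as possible to unused supply inside each cluster. The unmatched demand in $U$ is then $x(U)^+$. So $K(x)$ is the total time for which demand waits, where time in atom $Q$ is counted up to $r_Q$. A unit matched at time $r$ travels $O(r)$.

Demand that waits until $r_Q$ is next matched inside its cell as far as possible. An amount $\bar x(Q)^+$ remains, which proves the second inequality. Route what remains according to an optimal flow for $\bar x$. Replacing representatives by the true endpoints again stretches arcs by $O(1)$. ∎

**Lemma 4.4.** *Let $w\ge0$ be a vector on the representatives. Suppose that any collection of atoms with more than $M$ hubs in total has $w$-mass at least 1. Then one can compute a laminar family $\mathcal G$ of unions of cells, each of $w$-mass at least 1, with the following property. If $x,x'\le0$ outside $H$ and $x(S)\le x'(S)$ for all $S\in\mathcal G$, then*

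$$W(x)\lesssim K(x)+W(x').$$

*If $|H|\le M$, the conclusion holds with $\mathcal G=\emptyset$ and no assumption on $w$.*

*Proof.* If $|H|\le M$ there is a single cell, and Lemma 4.3(3) suffices.

Otherwise put $\varrho=R_{w,1}$. For an atom $Q$, choose $M+1$ hubs that are connected at radius $r_Q$ and include a hub of $Q$. Each atom $Q'$ that they meet has $r_{Q'}\le r_Q$. Hence $\varrho\lesssim r_Q$ at the representative of $Q$.

Scan the representatives by increasing $\varrho$. Make $v$ a *leader* unless an earlier leader lies within $4\varrho(v)$. In that case call one such leader the leader of $v$. The *core* of a leader $a$ is the set of representatives in $B(a,\varrho(a))$.

Any two leaders are more than four times their larger radius apart. So cores are disjoint, and each $v$ in the core of $a$ has $\varrho(a)\le\frac43\varrho(v)$.

Starting from each core, add one at a time, by increasing $\varrho$, the representatives outside all cores that have the same leader. Let $\mathcal G$ consist of the cores and all sets formed in this way, viewed as unions of cells.

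Suppose a vector $f$ on the representatives has $f(S)\le0$ for all $S\in\mathcal G$. Match the demand in each core within that core. Match each later demand to supply that precedes it. This gives

$$W(f)\le8\langle\varrho,f^+\rangle.\tag{7}$$

Now let $q$ be the net outflow of an optimal flow for $W(\bar x')$ that sends demand directly to supply. By Lemma 4.3(2) its cost is $O(W(x'))$. Each of its arcs starts at the representative of an atom $Q$ and has length at least $r_Q$. So $\varrho$ at the head of the arc is at most a constant times the arc's length, and $\langle\varrho,q^-\rangle\lesssim W(x')$.

Since $q\ge\bar x'$, inequality (7) applies to $f=\bar x-q$. Thus

$$W(\bar x)\lesssim W(x')+\langle\varrho,\bar x^+\rangle\lesssim W(x')+K(x).$$

Lemma 4.3(3) completes the proof. ∎

### 4.3. Serving All Sensitive Values at Once

A small increase in the fractional parts allows one rounding to work for every integer demand vector.

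**Lemma 4.5.** *For any rational vector $y$ one can compute a laminar family $\mathcal L$ and a vector $\hat y$ with*

$$y\le\hat y\le\min\big(\lceil y\rceil,\ y+\eta(y-\lfloor y\rfloor)\big)$$

*such that, if $Y$ rounds $\hat y$ on $\mathcal L$, then $\mathbb E\,W(Z-Y)\lesssim W(Z-y)$ for every integer $Z$.*

*Proof.* First round up the entries whose fractional part is at least $1/(1+\eta)$. This cannot increase $W(Z-y)$. For the resulting $y$, put $p=y-\lfloor y\rfloor$ and $\hat y=y+\eta p$.

Let $R=R_{p,\varepsilon}$. Scan the points by increasing $R$, and make $v$ a hub unless an earlier hub lies within $8R(v)$. These hubs are supported by $p$. Since $M\eta\varepsilon=1$, Lemma 4.4 applies with $w=\eta\bar p$. Let $\mathcal L$ consist of $\mathcal G$ and the clusters. It is laminar because every cluster lies in a cell.

The vector $p$ is $\varepsilon$-light for $\delta=R/1000$. So (4) gives $W_\delta(Z-\lfloor y\rfloor)\le2W(Z-y)$. Take an integer optimal flow, and redirect its ground arcs to the nearest hubs. We obtain an integer $Z'$ with

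$$Z'\le\lfloor y\rfloor\text{ outside the hubs},\qquad\|Z-Z'\|\lesssim W(Z-y).$$

For $S\in\mathcal G$ we have $Y(S)>\hat y(S)-1\ge y(S)$. Lemma 4.4 therefore gives

$$W(Z'-Y)\lesssim K(Z'-Y)+W(Z'-y).$$

The function $t\mapsto(Z'(U)-t)^+$ is affine between consecutive integers. Hence $\mathbb EK(Z'-Y)=K(Z'-\hat y)\le2W(Z'-y)$, and the lemma follows. ∎

### 4.4. Rounding the Table

**Theorem 4.6.** *Given a point of $P_\Lambda$, one can in polynomial time either find a cut or sample an integer $Y\ge0$ with*

$$\mathbb E\Big[\ell\,W(Y-\mu)+\sum_sW(n_s-Y)\Big]\lesssim\ell\Lambda .$$

*Proof.* Apply Lemma 4.1. If it gives no cut, obtain $y',\sigma',\mu',H$ from Lemma 4.2. Clusters, atoms and cells below refer to this $H$.

**A second cut.** For a cluster $U$, let $g_U$ agree with $t\mapsto(t-\mu'(U))^+$ at the integers and be affine between them. It is convex, nondecreasing and 1-Lipschitz. Put

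$$\widehat K(f)=\int_0^\infty\sum_{U\in\mathcal U_r}g_U(f(U))\,dr .$$

On $P_\Lambda$ the integrand vanishes for $r\ge\Delta$, because $y(V)\le\lfloor\mu'(V)\rfloor$. The center vector $Y^*$ of any integer point satisfies

$$\widehat K(Y^*)=K(Y^*-\mu')\le2\Lambda+2\|\mu-\mu'\| .$$

If $\widehat K(y)$ exceeds this bound by at least $\Lambda$, a supporting hyperplane at $y$ gives a cut. Otherwise

$$\widehat K(y')\le\widehat K(y)+K(y'-y)\lesssim\Lambda.\tag{8}$$

**Limiting the rounding down outside $H$.** Scan the points $v\notin H$ by increasing $d(v,H)$. If $v$ lies in a cluster of radius $d(v,H)$, let $E_v$ be the set of non-hubs of that cluster scanned up to and including $v$. Set

$$\pi(v)=\min\Big\{\lceil y'(v)\rceil-y'(v),\ \big(1-\pi(E_v\setminus v)\big)^+\Big\}.$$

If $v$ lies in no such cluster, set $\pi(v)=0$. The sets $E_v$ with $\pi(v)>0$ form a laminar family $\mathcal E$, and each has $\pi$-mass at most 1.

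Let $y^\circ=\lceil y'\rceil-\pi$ outside $H$ and $y^\circ=y'$ on $H$. Then $y'\le y^\circ\le\mu'$. For every cluster $U$,

$$y^\circ(U)=y'(U)\qquad\text{or}\qquad\mu'(U)-y^\circ(U)\ge1.\tag{9}$$

Indeed, if $y^\circ(v)>y'(v)$ for some $v\in U$, then $E_v\subseteq U$ and $\pi(E_v)\ge1$. In the second case of (9), $g_U(y^\circ(U))=0$. Hence $\widehat K(y^\circ)\le\widehat K(y')$.

**Choosing the cell totals.** Apply Lemma 4.5 to $\overline{y^\circ}$, obtaining $\hat y$ and $\mathcal L$. Put $w=\overline{\mu'}-\hat y$.

Suppose $|H|>M$. Since $H$ is supported by $\sigma'$, (9) gives

$$w(Q)\ge\min(1,\varepsilon|Q|)-\varepsilon/2$$

for every atom $Q$. On the other cells $w\ge0$. A collection of atoms with more than $M$ hubs contains at least two atoms. If one of them has $\varepsilon|Q|\ge1$, the collection has mass at least $(1-\varepsilon/2)+\varepsilon/2=1$. Otherwise its mass is at least $\varepsilon M/2\ge1$.

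So in all cases Lemma 4.4 supplies a family $\mathcal G$. Let $\bar Y$ round $\hat y$ on $\mathcal L\cup\mathcal G$.

**Choosing the entries.** For each cell, take a distribution that rounds the restriction of $y^\circ$ on the cell, its clusters, and its members of $\mathcal E$. These form two laminar families. Sample $Y$ on the cell from this distribution, conditioned on the total prescribed by $\bar Y$.

The bounds on $\hat y$ show that the law of $Y$ on each cell has density at most $1+\eta\le2$ with respect to the unconditioned distribution. Clearly $Y\ge0$.

Call $v\notin H$ *dropped* if $Y(v)=\lceil y'(v)\rceil-1$. This has probability at most $2\pi(v)$. Each member of $\mathcal E$ contains at most one dropped point.

**The cost of filling the blocks.** Outside $H$ we have $Y\le\mu'$. For $S\in\mathcal G$ we have $Y(S)<\hat y(S)+1\le\mu'(S)$. Lemma 4.4 with $x'=0$, followed by (8), gives

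$$\mathbb EW(Y-\mu')\lesssim\mathbb EK(Y-\mu')\le2\widehat K(y^\circ)\lesssim\Lambda .$$

Hence $\mathbb EW(Y-\mu)\lesssim\Lambda$.

**The cost of one sensitive value.** Fix $s$ and put $\omega=W(n_s-y')$. By (1) there is an integer $Z\le\lceil y'\rceil$ with $\|n_s-Z\|\le\omega$. It satisfies $W(Z-y^\circ)\le2\omega$.

Call $v\notin H$ *full* if $Z(v)=\lceil y'(v)\rceil$, and *vacant* otherwise. From each dropped full point, move one unit of $Z$ to the nearest point that is a hub or is vacant. Call the result $Z'$. Let $\chi$ be the distance to the set of hubs and vacant points. Then

$$\mathbb E\|Z-Z'\|\le2\langle\chi,Z-y^\circ\rangle\le2W(Z-y^\circ)\le4\omega .$$

A move from $v$ has length at most $d(v,H)$, so it stays in its cell. Thus $\overline{Z'}=\bar Z$.

We claim that $Z'\le Y$ outside $H$. This can fail only if two dropped points have the same vacant target, or if one dropped point is the target of another. Let $v$ be the later of the two in the scan, and put $r=d(v,H)$. The two points are within $2r$ of each other, so their nearest hubs are within $4r$. Both points therefore lie in $E_v\in\mathcal E$, which is impossible.

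Lemma 4.3(3) now gives

$$W(Z'-Y)\lesssim K(Z-Y)+\|Z-Z'\|+W(\bar Z-\bar Y).$$

Since $Z$ is integer, the density bound gives $\mathbb EK(Z-Y)\le2K(Z-y^\circ)\lesssim\omega$. The vector $Z-y^\circ$ is nonpositive outside the clusters. So Lemmas 4.5 and 4.3(2) give

$$\mathbb EW(\bar Z-\bar Y)\lesssim W(\bar Z-\overline{y^\circ})\lesssim\omega .$$

Altogether, $\mathbb EW(n_s-Y)\lesssim W(n_s-y')$.

**Summing over the values.** Both $y$ and $y'$ are nonnegative. Transport $y$ optimally to $y'$, and let each portion of $y(v)$ carry its share of the records assigned to $v$. A unit of $y$ carries at most one unit of each value and at most $2\ell$ units in all. Therefore

$$\sum_sW(n_s-y')\le\ell\Lambda+2\ell\|y-y'\|\lesssim\ell\Lambda .\qquad∎$$

## 5. Implementing Low-Distortion Publishing

*Proof of Theorem 1.1.* A union of ℓ-diverse blocks is ℓ-diverse. So a solution exists exactly when the whole table is ℓ-diverse.

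First ignore $k$. The optimum is zero exactly when the records at each location form an ℓ-diverse block, which we check directly. Otherwise try the polynomially many powers of two for $\Lambda$ in the relevant range, and keep the best partition found. Consider a choice for which $\ell\Lambda$ lies between the optimum and twice the optimum.

Run the ellipsoid method [13] in the affine hull of $P_\Lambda$. Whenever the query point lies in $P_\Lambda$, apply Theorem 4.6. All our cuts have coefficients of magnitude $O(n\Delta)$ and are violated by at least $\Lambda$.

Shrink $P_\Lambda$ toward one of its integer points by a factor $\Lambda/(\mathrm{poly}(n)\,\Delta)$. The shrunken copy violates no cut by more than $\Lambda/2$, so it is never discarded. Its relative volume is at least exponentially small in a polynomial of the input length. After polynomially many steps, Theorem 4.6 must therefore return a vector $Y$. We impose the same step limit for every $\Lambda$. Lemma 2.1 turns $Y$ into a partition of expected distortion $O(\ell\Lambda)$.

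To respect $k$, compute a constant-factor solution to ordinary metric $k$-median on the records [5]. Its cost is at most a constant times the optimum with $k$ diverse blocks. Move each of our blocks to the $k$-median center nearest its own center, and merge blocks that meet. By the triangle inequality, the new distortion is at most twice the old distortion plus the $k$-median cost. ∎

**Corollary 5.1** (Don't-care values). *Theorem 1.1 also holds when each block must have at least ℓ records and the frequency bound applies only to a given subset of the sensitive values.*

*Proof.* Give each record whose value lies outside the subset a new value of its own. ∎

In the suppression model, every quasi-identifier column that is not constant on a block is replaced by stars in that block.

**Corollary 5.2** (Suppression). *With no limit on the number of blocks, the minimum number of stars in an ℓ-diverse table has a randomized polynomial-time $O(\ell)$-approximation.*

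*Proof.* Use the Hamming metric. A block centered at one of its records has distortion at most its number of stars. The blocks from Lemma 2.1 have distinct values, so we can split them into blocks of size between ℓ and $2\ell-1$ with the same centers. Each nonconstant column of such a block contributes at least 1 to its distortion and fewer than $2\ell$ stars. ∎

We finish by justifying Observation 2. In *soft uniform capacitated $k$-median* there are $m(v)$ clients at $v$ and a capacity $u$, with $m(V)\le ku$. One seeks an integer $D\ge0$ with $D(V)=k$ that minimizes $W(m-uD)$.

**Proposition 5.3.** *For polynomially bounded integer distances, a $\beta$-approximation for ℓ-diverse distortion gives an $O(\beta)$-approximation for soft uniform capacitated $k$-median. The reduction repeats only one sensitive value.*

*Proof.* We may assume that $k,u\le m(V)$ and that the optimum is at least 1. Put

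$$t=(k+1)|V|-k,\qquad L=t\Delta,\qquad\ell=uL.$$

At each $v$ place $n_0(v)=\ell(k+1)-Lm(v)$ records with unique values. Add $t$ records with one common value, anywhere. If $Y=k+1-D$, then $\ell Y-n_0=L(m-uD)$.

A solution $D$ of cost $c$ has $Y\ge1$ and $Y(V)=t$. Fill $t$ blocks with unique values, leave the spare records in blocks at their own locations, and add one repeated record to each block. The distortion is at most $L(c+1)$.

Conversely, a partition of distortion $\Gamma$ gives an integer $Y\ge0$ with $Y(V)\ge t$ and $\ell W(Y-\mu)\le\Gamma$. Lower $Y$ until $Y(V)=t$. The vector $\ell Y-n_0$ has nonpositive total, so it has an optimal dual function with values in $[0,\Delta]$. Thus $D=k+1-Y$ satisfies $W(m-uD)\le\Gamma/L+1$. Since $W(-uD)\le W(m-uD)$, fact (1) makes $D$ nonnegative while at most doubling this cost. ∎

## 6. Related Work

### 6.1. Algorithms for ℓ-Diversity

Li, Yi and Zhang [14] gave a 2-approximation for the maximum block radius. Xiao, Yi and Tao [20] approximated suppression within ℓ times the number of attributes. Corollary 5.2 removes the second factor.

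For total distortion, Ding and Xu [9] treated Euclidean inputs. Goyal, Jaiswal and Kumar [12] noted that no constant approximation was known in general metrics. They, and also Bandyapadhyay, Fomin and Simonov [2], obtained constant factors in time exponential in $k$.

### 6.2. Fair and Capacitated Clustering

Our problem is a case of proportionally fair clustering. Bera et al. [3] and Bercea et al. [4] obtain constant factors with additive violations. Such violations matter for privacy, because one or two extra records can dominate a small block.

Dai, Makarychev and Vakilian [8] obtain an exactly fair $O(\log k)$-approximation in time exponential in the number of groups. Pairwise fairness is studied in [1] and, through tree embeddings, in [19]. Proposition 5.3 is modeled on a reduction in [1]. For capacitated $k$-median, Li [15] and Dai and Li [7] obtain constant factors with $(1+\epsilon)$ violations.

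### 6.3. Sources of the Methods

Alternating rounding with cuts, and interpolating a bound between consecutive integers, follow Li [15]. The greedy choice of hubs and leaders is the filtering used in [5, 17]. Merging small feasible blocks around unconstrained centers is the fairlet reduction of Chierichetti et al. [6].

The selection in Lemma 3.1 is a Vitali covering argument. The growing balls of Appendix A are related to the moats of Goemans and Williamson [11]. Tree embeddings [10] can charge an optimal arc at many scales. Appendix A shortens each arc that it charges, and this avoids the logarithmic loss.

## 7. Conclusions and Future Work

Frequency ℓ-diversity can be enforced exactly, in polynomial time, at a constant multiple of the least possible total distortion. The constant is uniform over all integer ℓ, all sensitive domains and all metrics.

We have not optimized the constant, and the algorithm is not proposed for practical use. The output is entropy ℓ-diverse, but we compare it only with the optimum under the frequency criterion. The theorem does not cover several sensitive attributes, squared distances, or adversaries who exploit knowledge of the algorithm. These are natural next questions.

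## A. Correctness of the Nearest Integer Algorithm

We prove Theorem 3.2. The algorithm contracts the metric until coordinatewise rounding is good, and then undoes the contractions.

**Preparation.** Treat $\bot$ as an ordinary point with entry $-x(V)$. Take shortest-path distances and merge points at distance zero. The task becomes to minimize $\|x-Y\|$ over integer $Y$, where $x(V)=Y(V)=0$. Let OPT be the minimum. It is attained by a flow on a forest with at most $\frac12$ on each arc, since integer flows can be absorbed into $Y$.

On each edge of a minimum spanning tree, route the difference between the $x$-mass of one side and its nearest integer. This gives a solution, of some cost $X$. Each tree edge contributes at most OPT, because it is a shortest edge across its cut. Thus $\mathrm{OPT}\le X\le|V|\,\mathrm{OPT}$.

If $X=0$ we are done. Otherwise round all distances up to multiples of $X/|V|^2$. This preserves the triangle inequality and at most doubles OPT. After rescaling, distances are multiples of 8 and $\mathrm{OPT}=O(|V|^2)$.

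Call this metric $d_1$. Fix an optimal solution for it, with flow $h$. Write $|h|_d$ for the cost of $h$ in a pseudometric $d$.

**Heavy balls.** The *sites* of a pseudometric are its classes at distance zero. Let $\rho$ be the vector on sites whose entry is the site's $x$-mass minus the nearest integer, with a fixed rule for ties. Lemma 3.1, applied to the sites, shows that if $\rho$ is $\frac1{144}$-light for a ground $\delta$, then

$$\|\rho\|_\delta\le2\sum_{(u,w)}h(u,w)\min\{d(u,w),\ \delta(u)+\delta(w)\}.\tag{10}$$

Let $c(v,s)$ be the maximum of $|\langle\psi,\rho\rangle|$ over 1-Lipschitz $\psi$ with $0\le\psi\le\mathsf t_{v,s}$. It can be computed by linear programming. For $s\in\{1,2,4,\dots\}$, call $(v,s)$ **heavy** if $c(v,s)>s/288$.

Distances will remain multiples of 8, so $c(v,s)=s\,c(v,1)$ for $s\le1$. To verify $\frac1{144}$-lightness at a radius $s'$, it therefore suffices that $(v,s)$ is not heavy for the least power of two $s\ge\max(s',1)$.

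**Epochs.** Put $r_j=128^j$. Let $J$ be the least index for which $r_J$ is at least 48 times the diameter of $d_1$.

Epoch $j$ starts from a pseudometric $d_j$, with remainder vector $\rho_j$. It maintains a set $A_j$ of *centers*, each with a radius $\beta_a$. The current distance $d(u,w)$ is the minimum of $d_j(u,w)$ and of all sums

$$(d_j(u,a_1)-\beta_{a_1})^++\sum_{i<m}(d_j(a_i,a_{i+1})-\beta_{a_i}-\beta_{a_{i+1}})^++(d_j(a_m,w)-\beta_{a_m})^+$$

over sequences of centers. This is a pseudometric. We call such a sequence a *route* and the summands its *links*. The direct distance counts as a route with one link.

A center is **frozen** if $\beta_a\ge r_j$. A pair $(v,s)$ is **eligible** if $s\le r_j$ and no frozen center is within current distance $4s$ of $v$.

Initially, $F_1$ is the set of $v$ for which $(v,1)$ is heavy, and $G_1=\emptyset$.

> **Algorithm 1: Epoch $j$, for $j=1,\dots,J$**
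>
> 1. Set $A_j=F_j\cup G_j$. Give radius $r_j$ to the points of $G_j$ and radius 0 to the other centers.
> 2. While an eligible heavy pair exists, choose one, $(v,s)$, with $s$ least. If no center is within $4s$ of $v$, make $v$ a center of radius 0. Add $8s$ to the radius of every center within $4s$ of $v$. Call this a *step*.
> 3. Let $d_{j+1}$ be the current pseudometric. Let $F_{j+1}$ contain one frozen center from each site that has one.
> 4. Working in $d_j$, call $a\in A_j$ *costly* if $|\langle\psi,\rho_j\rangle|>r_j$ for some 1-Lipschitz $\psi$ that vanishes on $F_j$ and has $0\le\psi\le\mathsf t_{a,24r_j}$. Let $G_{j+1}$ be a maximal set of costly centers at pairwise distance at least $48r_j$.

Frozen centers do not grow, so $\beta_a\le9r_j$ throughout epoch $j$. The stopping rule and the choice of $F_1$ give an invariant:

$$\text{in }d_j,\text{ every heavy }(v,s)\text{ with }s\le r_{j-1}\text{ has }d_j(v,F_j)\le4s.\tag{11}$$

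Let $m_j$ be the maximum of the tents $\mathsf t_{a,24r_j}$ at the costly centers, taken in $d_j$. Let $C_j$ be the maximum of $\langle\psi,\rho_j\rangle$ over all $\psi$ that are 1-Lipschitz in $d_j$, vanish on $F_j$, and satisfy $|\psi|\le m_j$.

**Lemma A.1.** *There are $O(|V|^2)$ steps, and $\sum_j(r_j|A_j|+C_j)\lesssim\mathrm{OPT}$.*

*Proof.* **A step shortens nearby arcs.** Let a step $(v,s)$ change $d$ to $d'$. We claim that

$$d'(v,w)\le(d(v,w)-4s)^+\quad\text{for all }w.\tag{12}$$

Some enlarged center $a_0$ had $d_j(v,a_0)\le\beta_{a_0}+4s$: take the first center on a shortest route from $v$ to a nearest center. Its new radius is at least $d_j(v,a_0)+4s$.

Insert $a_0$ at the start of a shortest route from $v$ to $w$. The old first link shrinks by $4s$ or to zero. Every later link that begins within distance $4s$ of $v$ begins at an enlarged center, so it shrinks in the same way. This proves (12).

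Two consequences follow. The enlarged centers join the site of $v$. Also, every arc $(u,w)$ with $d(u,v)<s$ shrinks by at least $\min(d(u,w),3s)$.

**The optimum pays for each step.** We show that $s\lesssim|h|_d-|h|_{d'}$. If $s=1$, the site of $v$ has remainder greater than $1/288$ in absolute value. At least that much of $h$ crosses its boundary, and the claim follows.

If $s\ge2$, use the ground $\delta=\mathsf t_{v,s}/96$. Every pair $(u,s')$ with $d(u,v)<s$ and $s'\le s/2$ is eligible, so it is not heavy. Thus $\rho$ is $\frac1{144}$-light, and (10) gives

$$s/288<c(v,s)\le96\|\rho\|_\delta\le192\,(|h|_d-|h|_{d'}).$$

Summing over all steps, $\sum s\lesssim\mathrm{OPT}$. This also bounds the number of steps.

**The optimum pays for costly centers.** In $d_j$, use the ground $\delta=2^{-18}\min(m_j,d_j(\cdot,F_j))$. We have $48\delta\le r_{j-1}$, and (11) shows that $\rho_j$ is $\frac1{144}$-light.

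Every point with $\delta>0$ lies within $72r_j$ of $G_{j+1}$. The points of $G_{j+1}$ receive radius $128r_j$ in the next epoch. So between $d_j$ and $d_{j+2}$, an arc at a point with $\delta>0$ shrinks by $56r_j$ or to zero. For $j=J$ we set $d_{J+2}=0$. By (10),

$$C_j\lesssim|h|_{d_j}-|h|_{d_{j+2}} .$$

Hence $\sum_jC_j\lesssim\mathrm{OPT}$.

The points of $G_{j+1}$ are at least $48r_j$ apart. Their witnessing functions, taken with suitable signs, therefore sum to a 1-Lipschitz function. This shows $r_j|G_{j+1}|\le C_j$.

**Counting centers.** A frozen center either belongs to $G_j$ or was enlarged by steps located in its own final site. Therefore

$$r_j|F_{j+1}|\le r_j|G_j|+8\sum_{\text{epoch }j}s .$$

Also $|F_1|\lesssim\mathrm{OPT}$, because at least $1/288$ units of $h$ are incident with each of its points.

Finally, suppose a step $(v,s)$ creates a center. No center was within $4s$ of $v$. So the ball $B^\circ(v,s)$, its sites and its internal distances are the same as in $d_j$. Then $(v,s)$ was heavy in $d_j$ and $d_j(v,F_j)>4s$. By (11), $s>r_{j-1}$.

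Adding the bounds for the three kinds of center proves the lemma. ∎

**The last metric.** If $F_{J+1}\ne\emptyset$, there is a single site and $\rho_{J+1}=0$.

Otherwise no pair with $s\le r_J$ is heavy. Testing with the constant function $r_J/2$ shows that the integer $\rho_{J+1}(V)$ has absolute value less than 1, so it is zero. Apply (10) with $\delta$ equal to the diameter of $d_1$. This gives $\|\rho_{J+1}\|\le2\,\mathrm{OPT}$ in $d_{J+1}$.

In either case, let $Y_{J+1}$ be an integer vector that gives each site the integer nearest its $x$-mass.

**Undoing the contractions.** Put $S_j=\bigcup_{i\ge j}A_i$. Define the pseudometrics

$$D_j=d_j+18\min(d_j,r_j),$$

and let $\|\cdot\|_j$ be the transport cost in $D_j$. Call an integer vector of total zero **$j$-normal** if it gives each $d_j$-site disjoint from $S_j$ the integer nearest its $x$-mass. The vector $Y_{J+1}$ is $(J+1)$-normal, and $\|x-Y_{J+1}\|_{J+1}\le38\,\mathrm{OPT}$.

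**Lemma A.2.** *From a $(j+1)$-normal vector $Y_{j+1}$ one can compute a $j$-normal vector $Y_j$ with*

$$\|x-Y_j\|_j\le\|x-Y_{j+1}\|_{j+1}+O(C_j+r_j|S_j|).$$

*Proof.* Write $r=r_j$. A $d_{j+1}$-site disjoint from $S_j$ is also a $d_j$-site. So there is a $j$-normal $Y'$ with the same totals as $Y_{j+1}$ on all $d_{j+1}$-sites.

Form a network with an edge of length $D_j(u,w)$ between every two points. Add a *discounted* edge of length $(d_j(a,a')-18r)^+$ between every two points of $S_j$. Let $\tilde d$ be its shortest-path pseudometric. Call $u$ *far* if $d_j(u,A_j)\ge12r$, and let $U$ consist of $S_j$ and the far points.

We claim that $\tilde d\le D_{j+1}$ on $U$. For two points of $S_j$, every link of a route is at least as long as the corresponding discounted edge.

Now let $u$ be far. If $d_{j+1}(u,w)=d_j(u,w)$, the claim is immediate. Otherwise a shortest route uses a center, so $d_{j+1}(u,w)\ge3r$. Use ordinary edges for its first and last links and discounted edges for the rest. Then

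$$\tilde d(u,w)\le d_{j+1}(u,w)+2(9r+18r)\le D_{j+1}(u,w).$$

Let $\varphi$ be 1-Lipschitz for $\tilde d$. By the claim, its restriction to $U$ extends to a function $\varphi'$ that is 1-Lipschitz for $D_{j+1}$. This function is constant on $d_{j+1}$-sites, so

$$\langle\varphi',x-Y'\rangle\le\|x-Y_{j+1}\|_{j+1}.$$

The function $\psi=(\varphi-\varphi')/38$ is 1-Lipschitz for $d_j$ and vanishes on $U$. Hence $\langle\psi,x-Y'\rangle=\langle\psi,\rho_j\rangle$. At a point that is not far, $|\psi|\le12r$, so $|\psi|\le\max_{a\in A_j}\mathsf t_{a,24r}$ everywhere.

Split each of $\psi^+$ and $\psi^-$, using $m_j$ first and then the tents of the centers that are not costly. All pieces vanish on $F_j$. This gives

$$|\langle\psi,\rho_j\rangle|\le4C_j+4r|A_j| .$$

By duality, $x-Y'$ has a flow in the network of cost at most $\|x-Y_{j+1}\|_{j+1}+O(C_j+r|A_j|)$.

Choose an optimal flow supported on a forest. It uses at most $|S_j|$ discounted edges. On each of them, subtract the nearest integer from the flow and absorb the change into $Y'$. This alters $Y'$ only on $S_j$, so the result $Y_j$ is $j$-normal. No flow value has grown in absolute value, and each discounted edge now carries at most $\frac12$. Restoring its full $D_j$-length costs at most $18r$. ∎

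Apply Lemma A.2 for $j=J,\dots,1$. Since the $r_j$ grow geometrically, $\sum_jr_j|S_j|\le2\sum_jr_j|A_j|$. Lemma A.1 then gives

$$\|x-Y_1\|\le\|x-Y_1\|_1\lesssim\mathrm{OPT}.$$

There are polynomially many epochs and steps, and each uses only shortest paths and linear programs of polynomial size. This proves Theorem 3.2. ∎
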